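# Differential Privacy of Gossip in General Networks: The Sharp Diameter Rate and the Exact Tolerance Exponent of Promptly Terminating Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider push gossip on a connected network with $n\ge3$ nodes and diameter $D$. An attacker detects the sender of each push independently with probability $\alpha\in(0,1)$ and learns only the order of the detections. Huang and Dai showed that $(\epsilon,\delta)$-differential privacy of the source requires $\delta\ge\alpha-e^\epsilon(1-\alpha)^D$. We replace the rate $1-\alpha$ per hop by $\rho=(1-\alpha)/(1+\alpha)$ and prove a strong converse: every protocol has $\delta\ge1-2(e^\epsilon\rho^{D-1})^{1/5}$. For fixed $\alpha$ and $\delta\in(0,1)$, the resulting bound on $\epsilon$ is attained up to an additive constant on suitable trees of every diameter $D\ge4$. We then consider protocols that stop within a fixed number of pushes after all nodes are informed. None of them is purely differentially private. On every fixed network their optimal tolerance is $e^{-k\epsilon+O(\ln\epsilon)}$ as $\epsilon\to\infty$, where $k$ is an explicit integer, one or two less than the maximum number of leaves of a spanning tree. Our matching protocols are centrally scheduled and use the topology.

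**Index Terms**—gossip protocol, differential privacy, strong converse, connected dominating set

## I. INTRODUCTION

The author of a sensitive message may want it to reach a whole network without being traced. Gossip offers some cover, since an eavesdropper who misses the first transmissions can mistake a relay for the source. Differential privacy [1] measures this cover by a privacy loss $\epsilon$ and a tolerance $\delta$.

Bellet, Guerraoui and Hendrikx [2] introduced this approach for complete networks with curious nodes, and Guerraoui et al. [5] extended their threat model to general graphs. Huang and Dai [3] considered an attacker who detects each transmission with probability $\alpha$. The differential privacy part of their main theorem states that every asynchronous gossip protocol satisfies

$$\delta\ge\max\Big\{\alpha-e^\epsilon(1-\alpha)^D,\ \alpha-e^\epsilon\frac{1-\alpha}{n-1}\Big\},\tag{1}$$

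and that $\delta\ge\alpha$ in the synchronous setting. The extended version by Jin, Huang and Dai [4] keeps these bounds and adds an analysis of one protocol, private gossip. To our knowledge, (1) is the best published bound that covers all protocols in this model.

Bound (1) leaves three questions open. Is $1-\alpha$ the right rate per hop? What happens for $\delta\ge\alpha$? How small can $\delta$ be when $\epsilon$ is so large that (1) is void? For $n\ge3$, $0<\alpha<1$ and $\rho=(1-\alpha)/(1+\alpha)$, our contributions are as follows.

1) The term $(1-\alpha)^D$ in (1) is reduced to $(1-\alpha)\rho^{D-1}$. Moreover, for every network, every protocol and every $\delta<1$,
$$\epsilon\ge(D-1)\ln\frac{1+\alpha}{1-\alpha}-5\ln\frac2{1-\delta}.\tag{2}$$

2) For fixed $\alpha$ and $\delta\in(0,1)$, this is the best possible bound in terms of $n$ and $D$, up to an additive constant, whenever $D\ge4$ and $D+2\le n\le D+2+\rho^{-D/2}$.

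3) For protocols that stop when all nodes are informed, as defined in [3], or a bounded number of pushes later, we prove a lower bound on $\delta$ that is positive for every $\epsilon$. On every fixed network we match it up to a factor polynomial in $\epsilon$.

The second term of (1) and the prediction uncertainty bound of [3] remain valid alongside our results, and we do not revisit them.

Sections II and III give the privacy definition and the model. Section IV contains the results and proofs, and Section V concludes.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes, distance $d(\cdot,\cdot)$ and diameter $D$. Write $d_v$ for the degree of $v$, and $\mathrm{vol}(U)=\sum_{v\in U}d_v$. Initially only the source is informed. For a set $S$ of observations, $p^{(i)}(S)$ is the probability that the attacker's observation lies in $S$ when the source is $i$.

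**Definition 1** ([2], [3]): For $\epsilon,\delta\ge0$, a protocol is $(\epsilon,\delta)$-differentially private in $G$ if

$$p^{(i)}(S)\le e^\epsilon p^{(j)}(S)+\delta\qquad\text{for all }S\text{ and all }i,j\in V.\tag{3}$$

## III. SYSTEM MODEL

### A. Gossip Protocol

In a *push*, an informed node, the sender, contacts a uniformly random neighbor, chosen independently of the past. We say that the push *hits* this neighbor, which is informed from then on.

A *gossip protocol* is a possibly randomized rule that selects the next sender or stops. The rule may depend on $G$, $\alpha$, the source and all earlier senders and recipients. It must inform all nodes almost surely. Examples are standard gossip, where the sender is a uniformly random informed node, and private gossip, where it is the latest recipient.

The *overshoot* is the number of pushes made after the push that informs the last node. The termination rule in [3] corresponds to overshoot zero. Unless we state a bound on the overshoot, the protocol may run for any length of time, even forever.

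### B. Time Model

We use the asynchronous setting of [3], where active nodes push at the ticks of independent Poisson clocks. Only the order of the pushes will matter, and any rule as above is realized by keeping one node active at a time. Remark 3 covers synchronous rounds.

### C. Observation Model

Each push is detected with probability $\alpha\in(0,1)$, independently of the execution and of the other detections. The observation is the ordered list of the senders of the detected pushes, without times. Throughout,

$$q=1-\alpha,\qquad\rho=\frac{1-\alpha}{1+\alpha}.$$

## IV. MAIN RESULTS

We begin with a graph parameter and two lemmas. A set $W\subseteq V$ is a *connected dominating set* (CDS) if it induces a connected subgraph and every node outside $W$ has a neighbor in $W$.

**Definition 2:** Let $\gamma(i)$ be the smallest size of a CDS containing $i$, and let $\gamma=\max_i\gamma(i)$. The *leaf exponent* of $G$ is $k=n-1-\gamma$.

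**Remark 1:** Let $\ell$ be the maximum number of leaves of a spanning tree of $G$. It is well known that the smallest CDS has size $n-\ell$. Adding any node to a CDS gives a CDS, so $k\in\{\ell-2,\ell-1\}$. For example, $k=n-2$ for a complete graph, $k=1$ for a ring and $k=\ell-2$ for a tree.

For nonempty $U\subsetneq V$, let $F_U$ be the event that the first observed sender belongs to $U$. Tests based on the first observed sender come from [2], [3]. The next lemma adapts the principle from opportunistic routing that only the best informed node matters [6].

**Lemma 1:** There is a function $h=h_U:V\to(0,1]$ with $h=1$ on $U$ and

$$h(v)=\frac q{d_v}\sum_{u\sim v}\max\{h(u),h(v)\}\qquad(v\notin U).\tag{4}$$

For every protocol and every source $j$, we have $p^{(j)}(F_U)\le h(j)$.

*Proof:* The right side of (4) defines a contraction of $[0,1]^{V\setminus U}$ in the maximum norm, so a solution exists. It is positive because $G$ is connected and $h(v)\ge qh(u)/d_v$ whenever $u\sim v$.

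Let $H_t$ be the largest value of $h$ at an informed node after $t$ pushes. Let $\tau$ be the number of pushes until a node of $U$ is informed. If $t<\tau$, the next sender $v$ lies outside $U$ and has $h(v)\le H_t$. Given the past and $v$, the mean of $H_{t+1}$ is

$$\frac1{d_v}\sum_{u\sim v}\max\{h(u),H_t\}\le\frac{H_t}{h(v)}\cdot\frac1{d_v}\sum_{u\sim v}\max\{h(u),h(v)\}=\frac{H_t}q.$$

Thus $q^{t\wedge\tau}H_{t\wedge\tau}$ is a bounded supermartingale. Since $\tau<\infty$ almost surely and $H_\tau=1$, we get $\mathbb E[q^\tau]\le h(j)$. The event $F_U$ requires the first $\tau$ pushes to be undetected, which has probability $\mathbb E[q^\tau]$. ∎

**Lemma 2:** Let $U$ and $A$ be nonempty sets at distance at least $L\ge1$, with $\mathrm{vol}(U)\le\mathrm{vol}(A)$. Then some $j\in A$ has $h_U(j)\le\rho^{L-1}$. If $A=\{j\}$, then $h_U(j)\le q\rho^{L-1}$.

*Proof:* Put $h=h_U$, $\theta=(1+\alpha)/\alpha$ and $\lambda=\rho^\theta$. Orient every edge whose endpoints have different values of $h$ from the higher value to the lower one. Give an edge oriented out of $u$ the flow $h(u)^\theta$. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the total flows into and out of $v$.

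Fix $v\notin U$. Suppose that $v$ has $m$ neighbors $u$ with $h(u)>h(v)$, and put $z_u=h(u)/h(v)$. With sums taken over these $m$ neighbors, (4) becomes

$$\sum_u(qz_u-1)=\alpha(d_v-m).\tag{5}$$

We use Young's inequality in the form $(1+\alpha)x\le1+\alpha x^\theta$ for $x\ge0$. Taking $x=\rho z_u$ gives $qz_u-1\le\alpha\lambda z_u^\theta$. By (5), $d_v-m\le\lambda\sum_uz_u^\theta$, and therefore

$$\mathrm{out}(v)\le(d_v-m)h(v)^\theta\le\lambda\,\mathrm{in}(v).\tag{6}$$

Taking $x=qz_u$ gives $(1+\alpha)(qz_u-1)\le\alpha(q^\theta z_u^\theta-1)$. By (5), $m+(1+\alpha)(d_v-m)\le q^\theta\sum_uz_u^\theta$, and therefore

$$d_vh(v)^\theta\le q^\theta\,\mathrm{in}(v).\tag{7}$$

In particular, $\mathrm{in}(v)>0$.

Since $h\le q$ outside $U$, each edge between $U$ and its complement is oriented out of $U$ and has flow one. Send one particle along each such edge, which makes at most $\mathrm{vol}(U)$ particles. A particle arriving at $v$ continues along an outgoing edge with probability equal to the flow of that edge divided by $\mathrm{in}(v)$. With the remaining probability it dies. By induction in decreasing order of $h$, the expected number of particles crossing an edge equals its flow. Hence the expected number of visits to $v$ is $\mathrm{in}(v)$.

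By (6), a particle makes at least $t$ steps with probability at most $\lambda^{t-1}$. It needs at least $L$ steps to reach $A$. Thus $\sum_{v\in A}\mathrm{in}(v)\le\mathrm{vol}(U)\lambda^{L-1}/(1-\lambda)$. Since $\lambda<q^\theta\le e^{-1}$, we have $q^\theta\le1-\lambda$, and (7) gives

$$\sum_{v\in A}d_vh(v)^\theta\le\lambda^{L-1}\mathrm{vol}(U)\le\lambda^{L-1}\mathrm{vol}(A).$$

This proves the first claim.

The orientation is acyclic, so a particle visits a given node at most once. If $A=\{j\}$, it follows that $\mathrm{in}(j)\le\lambda^{L-1}\mathrm{vol}(U)\le\lambda^{L-1}d_j$, and (7) gives the second claim. ∎

**Remark 2:** The second claim is an equality for the two ends of a path of length $L$. A message can travel at a rate better than $\rho$ toward a region of larger volume, but not in both directions. Lemma 2 is in the spirit of the Carne–Varopoulos bound for reversible walks [7], [8]. That bound does not apply here, because senders are chosen adaptively.

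### A. Lower Bounds in General Networks

**Theorem 1:** Let $G$ be connected with $n\ge3$ nodes, diameter $D$ and leaf exponent $k$, and let $0<\alpha<1$. Every $(\epsilon,\delta)$-differentially private gossip protocol in $G$ satisfies

$$\delta\ge\max\Big\{\alpha-e^\epsilon(1-\alpha)\rho^{D-1},\ \ 1-2\big(e^\epsilon\rho^{D-1}\big)^{1/5}\Big\}.\tag{8}$$

If its overshoot is almost surely at most an integer $B\ge0$ for every source, then also

$$\delta\ge\frac{(\alpha/2)^{n+B-1}}{k+1}\,e^{-k\epsilon}.\tag{9}$$

*Proof of (8):* Fix an integer $r$ with $0\le r<D/2$. Take nodes $i,i'$ at distance $D$, and let $U$ and $A$ be the balls of radius $r$ around $i$ and $i'$, respectively. Name the two nodes so that $\mathrm{vol}(U)\le\mathrm{vol}(A)$.

With source $i$, the protocol makes at least $D\ge r+1$ pushes, and the first $r+1$ senders lie in $U$. Hence $p^{(i)}(F_U)\ge1-q^{r+1}$. By Lemmas 1 and 2, some $j\in A$ has $p^{(j)}(F_U)\le\rho^{D-2r-1}$. So (3) gives

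$$\delta\ge1-q^{r+1}-e^\epsilon\rho^{D-2r-1}.\tag{10}$$

For $r=0$, the second claim of Lemma 2 supplies an extra factor $q$ in the last term. This is the first bound in (8).

For $r\ge D/2$ the right side of (10) is negative, so (10) holds for all $r\ge0$. We may assume $\delta<1$. Put $b=\ln\frac2{1-\delta}$ and $r=\lfloor b/\ln(1/q)\rfloor$. Then $q^{r+1}\le e^{-b}$. Since $\rho\ge q^2$, we also have $\rho^{2r}\ge e^{-4b}$. Now (10) yields

$$e^\epsilon\rho^{D-1}\ge\rho^{2r}\big(1-\delta-q^{r+1}\big)\ge e^{-5b}.$$

This is the second bound in (8), and it is equivalent to (2).

*Proof of (9):* For nonempty $W\subseteq V$, let $S_W$ be the event that every node of $W$ has an occurrence in the observation that is followed by at least $B$ further entries. The node informed last can send only during the overshoot, so $S_V$ has probability zero for every source. We connect $S_V$ to an event of positive probability by a chain of comparisons, as in the standard proof of group privacy [1].

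Choose a source $v_0$ with $\gamma(v_0)=\gamma$. The senders up to and including the push that informs the last node form a CDS containing $v_0$, so there are at least $\gamma$ of them. Let $\sigma$ be the index of the first push of the $\gamma$-th distinct sender. Just before that push some node is uninformed. Let $u$ be the one with the smallest label.

From then on, while $u$ is uninformed, every sender has a neighbor other than $u$. Indeed, if $\gamma\ge2$, the informed set is connected and has at least two nodes. If $\gamma=1$, then $G$ is complete and $n\ge3$. So each of these pushes misses $u$ with conditional probability at least $1/2$. The protocol cannot stop while $u$ is uninformed. Thus push $\sigma+B$ takes place with probability at least $2^{-B}$.

Given such an execution, with probability $\alpha^{\gamma+B}$ the attacker detects the first push of each of the first $\gamma$ distinct senders, as well as pushes $\sigma+1,\dots,\sigma+B$. There are at most $2^{n-1}$ possibilities for this set of $\gamma$ senders. Hence some set $W_0$ of size $\gamma$ satisfies

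$$p^{(v_0)}(S_{W_0})\ge\alpha^{\gamma+B}\,2^{-(n+B-1)}.\tag{11}$$

List the nodes outside $W_0$ as $v_1,\dots,v_{k+1}$. Put $W_m=W_0\cup\{v_1,\dots,v_m\}$ and $f_m=p^{(v_m)}(S_{W_m})$, so that $f_{k+1}=0$.

Let $m\ge1$. With source $v_m$, the first sender is $v_m\notin W_{m-1}$. The event $S_{W_{m-1}}$ is therefore independent of the detection of the first push, and the two together imply $S_{W_m}$. Hence $f_m\ge\alpha\,p^{(v_m)}(S_{W_{m-1}})$. Applying (3) to the sources $v_{m-1}$ and $v_m$ gives

$$f_{m-1}\le\frac{e^\epsilon}\alpha f_m+\delta.$$

Iterating, $f_0\le\delta\sum_{m=0}^k(e^\epsilon/\alpha)^m\le(k+1)\,\delta\,(e^\epsilon/\alpha)^k$. Together with (11) and $\gamma+k=n-1$, this proves (9). ∎

**Remark 3:** Theorem 1 also applies in the synchronous setting. List the pushes of each round in order of their senders' labels, and count the overshoot in this order. The result is a protocol in our sense, and its observation is a function of the time-stamped observation.

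**Remark 4:** For $\alpha=0.3$ and $D=41$, the diameter term of (1) is negative at $\epsilon=13.5$. At that point (8) gives $\delta>0.78$, and it stays positive up to $\epsilon=23.9$.

**Remark 5:** By (9), pure differential privacy requires unbounded overshoot. Theorem 2 of [4] states that private gossip is purely differentially private. This is true of a walk that never stops, by the strong Markov property. It cannot hold if the stopping condition in Algorithm 1 of [4] is enforced literally.

### B. Optimality of the Diameter Rate

Both of our constructions use the observation of [4] that a source can pass for another node by reaching it undetected. Relaying before broadcasting is also the idea of Dandelion [9]. The additional difficulty here is termination. An imitator informs extra nodes on its way, so it may have to stop too early. We prevent this by keeping one node uninformed until the imitation is over.

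**Theorem 2:** Let $0<\alpha<1$, $0<\delta<1$, $D\ge4$ and $n\ge D+2$. There is a tree with $n$ nodes and diameter $D$, and a gossip protocol on it with overshoot zero, that is $(\epsilon,\delta)$-differentially private with

$$e^\epsilon=C\,\delta^{-4}\max\{\rho^{-D},\,n\rho^{-D/2}\},$$

where $C$ depends only on $\alpha$.

*Proof:* Take a path $v_0,\dots,v_D$ and attach a leaf $v_0'$ to $v_1$. If $n>D+2$, attach a hub $v^*$ to $v_{\lfloor D/2\rfloor}$. Let $K$ be the set of nodes introduced so far, and attach all remaining nodes to the hub as leaves. The diameter is $D$, since $\lceil D/2\rceil+2\le D$.

In the *basic broadcast* from $i$, root the tree at $i$ and take the nodes that have children in a fixed breadth-first order. Each such node $v$ pushes until, during its turn, it has hit all its children. The numbers $N_v$ of pushes in these turns are independent, and the last push informs the last node. Let $Q_i$ be the law of the observation.

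With probability $1-\delta/2$, the source $j$ runs the basic broadcast from $j$. Otherwise it takes the steps below. To *relay* along a path means that each node pushes until it hits the next one.

1) Toss a fair coin. On heads, or if there is no hub, choose $i\in K$ with probability proportional to $\rho^{-d(j,i)}$ and relay to $i$. Otherwise relay to the hub, let it push once, and call the recipient $i$.
2) Let $u$ be the first of $v_0,v_0',v_D$ that differs from $i$ and $j$, and let $s$ be its neighbor. Run the basic broadcast from $i$, except that $s$ makes a number of pushes drawn independently from the law of $N_s$.
3) Let $s$ push once more.

The protocol stops as soon as all nodes are informed. If a scheduled sender is uninformed, or a node is uninformed after Step 3, it finishes by standard gossip.

Fix $i$ and $j$, which determine $u$ and $s$, and put $\mu=\min\{\rho^D,\rho^{D/2}/n\}$. We claim that Step 1 ends at $i$, undetected and with $u$ uninformed, with probability at least $c\mu$, where $c>0$ depends only on $\alpha$.

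A relay node of degree at most two completes its task undetected with probability at least $\sum_{N\ge1}(q/2)^N=\rho$. We require each of $v_1,v_{\lfloor D/2\rfloor},v_{D-1}$ that relays to succeed with a single undetected push. This costs a factor of at least $(q/3)^3$ in total, and it keeps $u$ uninformed. A single push of the hub hits a prescribed neighbor undetected with probability at least $q/n$. Finally, $K$ has at most four nodes at each distance from $j$. There are three cases.

- Suppose that $i\in K$ and the hub is not a sender on the route. The normalizing sum in Step 1 is at most $4\rho^{-D}/(1-\rho)$. The weight $\rho^{-d(j,i)}$ cancels the cost $\rho^{d(j,i)}$ of relaying, so the probability is at least $c\rho^D$.
- Suppose that $i\in K$ and the hub is a sender on the route. Then $j$ is the hub or one of its leaves, so all distances from $j$ are at most $D/2+3$. The normalizing sum is at most $4\rho^{-D/2-3}/(1-\rho)$, and the probability is at least $c\rho^{D/2}/n$.
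- Suppose that $i\notin K$. On tails, at most $D/2+3$ relays and one push of the hub are needed. The probability is again at least $c\rho^{D/2}/n$.

This proves the claim.

Put $M=\lceil\log_{3/2}(6/\delta)\rceil$, so that $3^M\le3(6/\delta)^3$. Since $d_s\le3$, we have $\Pr[N_s>M]\le3(2/3)^M\le\delta/2$. The number of pushes drawn for $s$ is at least its number of children, and $s$ has a neighbor other than $u$. So, given any drawn value at most $M$, the pushes of $s$ avoid $u$ and hit all its other children with probability at least $3^{-M}$. In that case Step 2 runs to its end and leaves only $u$ uninformed. Step 3 then hits $u$ undetected with probability at least $q/3$, and the observation comes from Step 2 alone. Hence, for every $S$,

$$p^{(j)}(S)\ge\frac\delta2\cdot c\mu\cdot3^{-M}\cdot\frac q3\cdot\Big(Q_i(S)-\frac\delta2\Big).$$

Since $p^{(i)}(S)\le Q_i(S)+\delta/2$, inequality (3) holds with $e^\epsilon=C\delta^{-4}/\mu$. ∎

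**Corollary 1:** Fix $\alpha,\delta\in(0,1)$. Let $D\ge4$ and $D+2\le n\le D+2+\rho^{-D/2}$. The infimum of the privacy loss at tolerance $\delta$, over all networks with $n$ nodes and diameter $D$ and all gossip protocols, is

$$D\ln\frac{1+\alpha}{1-\alpha}+O_{\alpha,\delta}(1).$$

The same holds if the overshoot must be zero.

*Proof:* Combine (2) with Theorem 2, noting that $n\rho^{D/2}\le1+(D+2)\rho^{D/2}=O_\alpha(1)$. ∎

### C. Optimality of the Leaf Exponent in Every Network

**Theorem 3:** Let $G$ be connected with $n\ge3$ nodes and leaf exponent $k$. For every $0<\alpha<1$ and $\epsilon\ge0$, there is a gossip protocol with overshoot zero that is $(\epsilon,\delta)$-differentially private in $G$ with

$$\delta\le2\Big(\frac{n^4(1+\epsilon)}{1-\alpha}\Big)^{nk}e^{-k\epsilon}.$$

*Proof:* We build $k+1$ levels of behavior. Each level imitates the previous one using at most one more sender, and the last level is used rarely. Put $M=\lceil n(k\epsilon+\ln n)\rceil$, so that $M\le n^2(1+\epsilon)$.

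Let $\beta_v=1-1/d_v$ if $d_v\ge2$, and $\beta_v=1$ if $d_v=1$. For a finite word $x=x_1x_2\cdots$ over $V$, put $w(x)=\prod_t\beta_{x_t}$. Let $\pi_x$ be the law of the observation when the sequence of senders is $x$.

*Plans.* A plan for source $j$ is a pair $(W,x)$, where $W\ne V$ is a CDS containing $j$ and $x$ is a word over $W$. To execute it, fix $u\notin W$. Grow a spanning tree from $j$ by first spanning $W$ and then attaching the other nodes to $W$, with $u$ last. Let $(s_1,t_1),\dots,(s_{n-1},t_{n-1})$ be its parent–child pairs in this order, so that all $s_m\in W$ and $t_{n-1}=u$.

Give each $v\in W$ of degree at least two a *trigger* neighbor, which is $u$ if $v\sim u$ and is arbitrary otherwise. Every $v\in W$ adjacent to $u$ has a trigger, since $d_v=1$ would force $W=\{v\}$ and $n=2$. The schedule is as follows.

1) For $m=1,\dots,n-2$, node $s_m$ pushes until it hits $t_m$.
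2) The nodes $x_1,x_2,\dots$ push once each, in order. This step ends early if a push hits its sender's trigger.
3) Node $s_{n-1}$ pushes until it hits $u$.

The actual execution is this schedule cut off as soon as all nodes are informed. Let $Y$ be its word of senders, which is a word over $W$. Call each of the $n-1$ tasks "push until a given node is hit" a *run*. Let $T$ be the event that every run of the uncut schedule has at most $M$ pushes. Then

$$\Pr[T^c]\le ne^{-M/n}\le e^{-k\epsilon}.\tag{12}$$

*Two estimates for a plan.* First, for every $S$,

$$\Pr[\text{observation}\in S]\ge(q/n)^{n-1}\,w(x)\,\pi_x(S).\tag{13}$$

Indeed, with probability at least $(q/n)^{n-1}$, every run consists of one undetected push. Independently, no trigger is hit in Step 2 with probability $w(x)$. When both happen, $u$ is informed only by the final push. So nothing is cut off, and the observation has law $\pi_x$.

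Second,

$$\mathbb E\big[\mathbf 1_T/w(Y)\big]\le(|x|+1)\,M^{n-1}.\tag{14}$$

Cutting off a word cannot decrease its weight, so it suffices to consider the uncut schedule. There the runs and Step 2 are independent. A run by a node $v$ of degree at least two contributes the factor

$$\sum_{N=1}^M\beta_v^{N-1}(1-\beta_v)\,\beta_v^{-N}\le M,$$

because $\beta_v\ge1/2$. A run by a node of degree one contributes $1$. In Step 2, the first trigger is hit at position $t$ with probability $w(x_1\cdots x_{t-1})(1-\beta_{x_t})$. After division by $w(x_1\cdots x_t)$, this is at most $1$. The outcome in which no trigger is hit contributes $1$. So the factor for Step 2 is at most $|x|+1$, which proves (14).

*Levels.* For $r=0,\dots,k$ and every source $j$, we define a random level-$r$ plan $(W,x)$ with $|W|\le\gamma+r$ and $|x|\le rnM$. At level $0$, the set $W$ is a smallest CDS containing $j$, and $x$ is empty.

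Suppose that level $r<k$ is defined. Put

$$\nu_r(W,y)=\sum_{i\in V}\Pr[\text{the level-}r\text{ plan of }i\text{ uses }W,\ T\text{ holds, and }Y=y],$$

and let $Z_r=\sum_{W,y}\nu_r(W,y)/w(y)$. By (14),

$$0<Z_r\le n(rnM+1)M^{n-1}\le n^3M^n.$$

At level $r+1$, source $j$ draws $(W,y)$ with probability $\nu_r(W,y)/(Z_rw(y))$ and uses the plan $(W\cup\{j\},y)$. This is a valid plan, because $W\cup\{j\}$ is a CDS of size at most $\gamma+r+1\le n-1$. Also $|y|\le rnM+(n-1)M\le(r+1)nM$.

Let $R_{j,r}$ be the law of the observation at level $r$ with source $j$. Put $\Lambda=(n^4(1+\epsilon)/q)^n$, which is at least $n^3M^n(n/q)^{n-1}$. The factor $w(y)$ in (13) cancels the one in the sampling probability. So for all $i,j,S$ and $r<k$,

$$\Lambda R_{j,r+1}(S)\ge\sum_{W,y}\nu_r(W,y)\,\pi_y(S)\ge R_{i,r}(S)-e^{-k\epsilon}.\tag{15}$$

The last step keeps only the summand $i$ in $\nu_r$ and uses (12).

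*The protocol.* Put $\eta=\Lambda e^{-\epsilon}$. The source uses level $r$ with probability $a_r=\eta^r/\sum_{m=0}^k\eta^m$. Then $\Lambda a_r=e^\epsilon a_{r+1}$ for $r<k$, and $a_k\le\eta^k$. By (15),

$$p^{(i)}(S)\le\sum_{r<k}a_r\big(\Lambda R_{j,r+1}(S)+e^{-k\epsilon}\big)+a_k\le e^\epsilon p^{(j)}(S)+2\Lambda^ke^{-k\epsilon}.$$

This is the stated bound. ∎

**Corollary 2:** Fix a connected network $G$ with $n\ge3$, a number $\alpha\in(0,1)$ and an integer $B\ge0$. Let $\delta_B^*(\epsilon)$ be the infimum of the tolerance at privacy loss $\epsilon$ over all gossip protocols with overshoot at most $B$. Then

$$\ln\delta_B^*(\epsilon)=-k\epsilon+O_{G,\alpha,B}\big(\ln(2+\epsilon)\big).$$

*Proof:* Combine (9) with Theorem 3. ∎

**Remark 6:** The exponent $k$ depends on neither $\alpha$ nor $B$, so a fixed delay in termination does not change it. The implied constant grows with $n$, and (9) is exponentially small in $n$. Corollary 2 therefore describes large $\epsilon$ on a fixed network, whereas (8) and the second term of (1) are the informative bounds for moderate $\epsilon$.

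## V. CONCLUSIONS AND FUTURE WORKS

For fixed $\alpha$ and any fixed tolerance in $(0,1)$, each hop of the diameter costs every gossip protocol at least $\ln\frac{1+\alpha}{1-\alpha}$ in privacy loss, up to an additive constant overall, and suitable trees attain this rate. With bounded overshoot the tolerance is never zero. On each fixed network, its optimal decay exponent is the leaf exponent.

Three problems remain open. The first is the optimal joint dependence on $n$ and $D$ when $n$ is much larger than $\rho^{-D/2}$. The second is whether the factor polynomial in $\epsilon$ in Theorem 3 is needed. The third is whether protocols that use only local information can attain the same rates.
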